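# ON THE HIDDEN OBJECTIVE OF BROADCAST INCREMENTAL ALGORITHMS WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The broadcast incremental algorithm of Liu, Petruşel, Qin and Yao follows the gradients of two convex objectives $G$ and $F$ with separate vanishing step sizes $b_n$ and $a_n$. We ask which minimizer of $G$ it selects when $a_n/b_n\to0$. We assume that the gradients are Lipschitz, that $F$ is strongly convex, and that some unconstrained minimizer of $G$ is interior to the constraint set. If $\sum a_n=\infty$ and some subnetwork has at least two users, then $F$ makes the selection for all such data exactly when $b_n^3$ is negligible against $a_n$ in an averaged sense. In finite dimensions, under second-order assumptions on the components of $G$ and regularity of the steps, we identify the competing effect. It is an explicit convex function that depends on how the users are grouped and ordered. As an application, consider cyclic projections with relaxations $b_n\to0$, $\sum b_n=\infty$. They converge weakly for every finite family of closed convex sets having a least squares solution if and only if $\sum b_n^3<\infty$.

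**Key Words and Phrases:** Incremental gradient method, nonexpansive mapping, hierarchical minimization, selection principle, under-relaxed projections.

**2020 Mathematics Subject Classification:** 47H09, 47J25, 65K05, 90C25.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, and $\to$ and $\rightharpoonup$ stand for strong and weak convergence. Each of $m$ users $i=0,\dots,m-1$ owns a nonexpansive mapping $S_i:\mathcal H\to\mathcal H$ and two convex functions $F_i,G_i:\mathcal H\to\mathbb R$ with Lipschitz gradients. Put $F=\sum_iF_i$, $G=\sum_iG_i$ and $C=\bigcap_i\operatorname{Fix}(S_i)$. With $F$ strongly convex, we consider the problem

$$\text{minimize } F(x)\quad\text{subject to}\quad x\in\operatorname*{argmin}_{C}G. \tag{1.1}$$

Yamada's hybrid steepest descent method [17] minimizes a function over a fixed point set without projecting onto that set. Iiduka and Hishinuma [8] distributed such a method over subnetworks. A vector is passed from user to user inside each subnetwork, and a coordinator averages the results. In the version of Liu, Petruşel, Qin and Yao [12], user $i$ replaces the vector $y$ by

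$$\lambda_n(\mathrm{Id}-\mu\beta_n\nabla G_i)S_iy+(1-\lambda_n)(\mathrm{Id}-\nu\alpha_n\nabla F_i)y. \tag{1.2}$$

The two objectives thus have their own effective steps, $b_n=\lambda_n\mu\beta_n$ and $a_n=(1-\lambda_n)\nu\alpha_n$.

The step conditions of [12] allow $a_n/b_n\to0$. Moreover, in the storage model of [12] the function $G$ depends on only one of the two prices, so it need not have a unique minimizer. In such a situation one expects $G$ to take priority and $F$ to break the tie, as in (1.1). Is the tie really broken by $F$, or can the arrangement of the network decide it? Two lines of earlier work bear on this question.

(I) *Iterative regularization.* Amini and Yousefian [1] and Kaushik, Samadi and Yousefian [9] studied incremental methods for hierarchical problems. To follow the Tikhonov trajectory they use step rules for which, in our notation, $b_n^2=o(a_n)$. Shafiei, Kungurtsev and Marecek [15] showed how the limit of a centralized trilevel method depends on the ratio of its weights. These are sufficient conditions, and the limits do not involve a network.

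(II) *The effect of a sequential pass.* Mishchenko, Khaled and Richtárik [13] bounded the error of a pass by a term cubic in the step, and cube-summable steps occur in the analysis of random reshuffling [10]. Modified objectives for such passes were derived by expansion in [5, 16]. The correction in [16] is proportional to $\sum_i\|\nabla G_i\|^2$, which is constant on the solution set of a smooth convex problem. A drift along a manifold of minimizers, caused by independent noise, is analysed in [11]. For cyclic projections, De Pierro [7] conjectured convergence to a least squares solution as the relaxation vanishes. Baillon, Combettes and Cominetti [3] proved convergence of the limit cycles under a stability hypothesis. Cominetti, Roshchina and Williamson [6] then constructed sets whose cycles oscillate.

In this paper we answer the question when $Z=\operatorname{argmin}_{\mathcal H}G$ meets the interior of $C$. We assume that $b_n\to0$, $\sum b_n=\infty$, $a_n/b_n\to0$, and that $\lambda_n$ stays away from $0$ and $1$.

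Each $\nabla G_i$ has a constant value $g_i$ on $Z$. Let $\sigma_i$ be the sum of the $g_j$ over the users who precede $i$ in its subnetwork. For twice differentiable data, the *hidden objective* is given on the relative interior of $Z$ by

$$\Psi(z)=\min_w\ \frac12\sum_i\big\langle\nabla^2G_i(z)(w-\sigma_i),\,w-\sigma_i\big\rangle. \tag{1.3}$$

Theorem 2 shows that the algorithm minimizes $\Psi$ with step $b_n^3$ while it minimizes $F$ with step $a_n$. For instance, suppose that $\mathcal H=\mathbb R^d$, that $G$ grows quadratically near the relative interior of $Z$, that $(b_n)$ is monotone, and that $\sum a_n=\infty$ and $b_n^3/a_n\to c<\infty$. Then the iterates converge to the minimizer of $F+c\Psi$ on $Z\cap C$.

Theorems 1 and 3 hold in Hilbert spaces and need no second-order assumption. They give necessary and sufficient conditions on the steps for solving (1.1), and for convergence when $a_n=0$.

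Section 2 collects the tools, and Section 3 proves the three theorems. Section 4 applies them to the arrangement of the network, to random orders and to cyclic projections.

## 2. Preliminaries

We write $\operatorname{int}$, $\operatorname{ri}$ and $P_A$ for the interior, the relative interior and the metric projection onto $A$.

**Lemma 1.** [4] *Let $f:\mathcal H\to\mathbb R$ be convex with an $L$-Lipschitz gradient. Then*
$$\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle,$$
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2.$$
*If $f\ge0$, it follows that $\|\nabla f\|^2\le2Lf$ and $f(y)\le2f(x)+L\|y-x\|^2$.*

**Lemma 2.** [4] *Let $S$ be nonexpansive and $A=\mathrm{Id}-S$.*

(i) $\langle Ax-Ay,x-y\rangle\ge\frac12\|Ax-Ay\|^2$.

(ii) *If $Su=u$ and $\lambda\in[0,1]$, then $\|x-\lambda Ax-u\|^2\le\|x-u\|^2-\lambda(1-\lambda)\|Ax\|^2$.*

(iii) *If $x_n\rightharpoonup x$ and $Ax_n\to0$, then $Sx=x$.*

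**Lemma 3.** (Opial; see [4]) *Let $X\ne\emptyset$. If $\|x_n-u\|$ converges for every $u\in X$ and all weak sequential cluster points of $(x_n)$ lie in $X$, then $(x_n)$ converges weakly to a point of $X$.*

**Lemma 4.** [14, Theorems 7.4, 7.5, 10.8] *The following hold in $\mathbb R^d$.*

(i) *If finite convex functions converge pointwise to a finite function on a relatively open convex set, then the limit is convex and the convergence is uniform on compact subsets.*

(ii) *The lower semicontinuous hull of a proper convex function $f$ is convex and agrees with $f$ on $\operatorname{ri}\operatorname{dom}f$. Its value at $z$ is $\lim_{t\downarrow0}f((1-t)z+tz_0)$, for any $z_0\in\operatorname{ri}\operatorname{dom}f$.*

Let $\tau_n\ge0$, $\tau_n\to0$ and $\sum\tau_n=\infty$. Let $\ell(n)$ be the least $\ell>n$ with $\sum_{k=n}^{\ell-1}\tau_k\ge1$. For a nonnegative sequence $(\delta_n)$, put

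$$[\delta_n:\tau_n]=\limsup_{n\to\infty}\sum_{k=n}^{\ell(n)-1}\delta_k .$$

This averaged ratio is subadditive in $(\delta_n)$, and $[\tau_n:\tau_n]=1$. It vanishes if $\delta_n=o(\tau_n)$ or $\sum\delta_n<\infty$.

**Lemma 5.** *Let $\kappa>0$ and $e_n\ge0$, and suppose that $e_{n+1}\le(1-\kappa\tau_n)e_n+\delta_n$ for large $n$. Then*
$$\limsup_{n\to\infty} e_n\le\frac{2[\delta_n:\tau_n]}{1-\exp(-\kappa)}.$$

*Proof.* Let $\delta>[\delta_n:\tau_n]$. For large $n$ we have $e_{\ell(n)}\le\exp(-\kappa)e_n+\delta$, and $e_k\le e_n+\delta$ for $n\le k\le\ell(n)$. Apply these bounds along $n,\ell(n),\ell(\ell(n)),\dots$ □

## 3. Algorithms and their convergence

Fix $N\in\{1,\dots,m\}$. A *layout* $\pi$ is a partition of the users into $N$ nonempty ordered lists, the subnetworks. We write $j\prec i$ if $j$ precedes $i$ in the same list. The case $N=m$ is the broadcast method, and $N=1$ is the incremental method. Put $\iota=0$ if $N=m$, and $\iota=1$ otherwise.

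**Assumption 1.**

(i) Every $F_i$ and $G_i$ is convex with an $L$-Lipschitz gradient, and $F$ is $\rho$-strongly convex for some $\rho>0$.

(ii) Every $S_i$ is nonexpansive.

(iii) The set $Z=\operatorname{argmin}_{\mathcal H}G$ meets $\operatorname{int}C$.

Under this assumption $X:=Z\cap C$ equals $\operatorname{argmin}_CG$, and $Z\cap\operatorname{int}C$ is dense in $X$. Problem (1.1) has a unique solution $x^\dagger$, which may lie on the boundary of $C$.

**Algorithm 1.** Choose $x_0\in\mathcal H$. In round $n=0,1,\dots$, use a layout $\pi_n$ as follows.

1. The first user of each list receives $x_n$.
2. Along each list, user $i$ receives a vector $y_i$ and passes on
$$y_i^+=(1-\lambda_n)y_i+\lambda_nS_iy_i-b_n\nabla G_i(S_iy_i)-a_n\nabla F_i(y_i).$$
3. The point $x_{n+1}$ is the mean of the $N$ final outputs.

This is (1.2) written with effective steps. The algorithm of [12] with $T$ subnetworks is the case $N=T+1$, with user $0$ alone in one list.

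**Assumption 2.** The parameters satisfy $0<\inf\lambda_n\le\sup\lambda_n<1$, $a_n\ge0$, $b_n>0$, $b_n\to0$, $a_n/b_n\to0$ and $\sum b_n=\infty$.

For $z,z'\in Z$ we have $\sum_i\langle\nabla G_i(z)-\nabla G_i(z'),z-z'\rangle=0$. By Lemma 1, each $\nabla G_i$ therefore has a constant value $g_i$ on $Z$, and $\sum_ig_i=0$. Define

$$D_i=G_i-\langle g_i,\cdot\rangle-\min\big(G_i-\langle g_i,\cdot\rangle\big).$$

These functions are convex and nonnegative, they vanish on $Z$, and their sum is $G-\min G$. For $b>0$, set

$$\sigma_i=\sigma_i^\pi=\sum_{j\prec i}g_j,\qquad \psi_b^\pi(x)=\frac1{b^2}\sum_iD_i(x-b\sigma_i),$$

$$R(x)=\sum_i\|x-S_ix\|^2,\qquad h=G-\min G+R.$$

With $K_0=\frac{mL}2(\sum_j\|g_j\|)^2$, Lemma 1 gives

$$\psi^\pi_b\le\iota K_0\ \text{ on }Z,\qquad G-\min G\le2b^2(\psi^\pi_b+\iota K_0)\ \text{ on }\mathcal H. \tag{3.1}$$

By Lemma 2(iii) and the weak lower semicontinuity of $G$,

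$$v_k\rightharpoonup v\ \text{ and }\ h(v_k)\to0\quad\Longrightarrow\quad v\in X. \tag{3.2}$$

The letters $K$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line.

The next lemma compares a round with the shifted points $u-b\sigma_i$. For $u\in Z$ this device comes from [13]. Here $u$ may leave $Z$, and the term $\psi_b^\pi(x)$ is kept with its exact leading coefficient. Both features are needed to identify the limit.

**Lemma 6.** *Let Assumptions 1 and 2 hold, and let $B\subset\mathcal H$ be bounded. There are $K,c>0$ and $n_0$, with $Kb_n\le\frac12$ for $n\ge n_0$, such that the following holds. Let $n\ge n_0$, $a=a_n$ and $b=b_n$, and let $x^+$ be the result of round $n$ applied to any $x\in\mathcal H$ with any layout $\pi$. If $\eta\in[0,1]$, $u\in B$ and $u-b\sigma_i\in C$ for all $i$, then*

$$\begin{aligned}N\big(\|x^+-u\|^2-\|x-u\|^2\big)\le{}&2a\big(F(u)-F(x)\big)-\tfrac\rho2a\|x-u\|^2\\&+2b^3\big(\psi_b^\pi(u)-(1-Kb)\psi_b^\pi(x)\big)\\&-c\eta R(x)+K(ab+\iota\eta b^2).\end{aligned} \tag{3.3}$$

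*Proof.* We may assume $a\le b\le1$. Write $\psi=\psi_b^\pi$ and

$$s_i=S_iy_i,\qquad t_i=(1-\lambda_n)y_i+\lambda_ns_i,\qquad \bar x_i=x-b\sigma_i,\qquad u_i=u-b\sigma_i,$$

$$r^2=\sum_i\|y_i-s_i\|^2,\qquad\Delta=\sum_iD_i(s_i),\qquad Y=1+\|x-u\|,\qquad p=b\sqrt\Delta+aY.$$

Each user's update is $(1+2L)$-Lipschitz and uniformly bounded at $0$. Hence $\|y_i\|\le KY$ and $\|\nabla F_i(y_i)\|\le KY$. By Lemma 1,

$$b\|\nabla D_i(s_i)\|+a\|\nabla F_i(y_i)\|\le Kp .$$

Put
$$v_i=y_i^+-y_i+bg_i=t_i-y_i-b\nabla D_i(s_i)-a\nabla F_i(y_i).$$
Then $y_i-\bar x_i=\sum_{j\prec i}v_j$, and so

$$\|y_i-\bar x_i\|+\|s_i-\bar x_i\|+\|t_i-\bar x_i\|\le K(r+p),\qquad\|y_i-x\|\le K(r+p+\iota b). \tag{3.4}$$

Let $e_i=y_i-u_i$ and $e_i^+=e_i+v_i$. The first user of a list has $e_i=x-u$, and the successor $j$ of a user $i$ has $e_j=e_i^+$. Since $\sum_ig_i=0$, the vector $x^+-u$ is the mean of the $e_i^+$ over the last users of the lists. Convexity of $\|\cdot\|^2$ and telescoping give

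$$N\big(\|x^+-u\|^2-\|x-u\|^2\big)\le\sum_i\big(\|e_i^+\|^2-\|e_i\|^2\big). \tag{3.5}$$

We expand the square of $e_i^+=(t_i-u_i)-b\nabla D_i(s_i)-a\nabla F_i(y_i)$. Let $c_0=\inf_n\lambda_n(1-\lambda_n)$. Lemma 2(ii), the convexity of $D_i$ and (3.4) give, respectively,

$$\begin{aligned}\|t_i-u_i\|^2&\le\|e_i\|^2-c_0\|y_i-s_i\|^2,\\ b\langle\nabla D_i(s_i),t_i-u_i\rangle&\ge b\big(D_i(s_i)-D_i(u_i)\big)-Kpr,\\ a\langle\nabla F_i(y_i),t_i-u_i\rangle&\ge a\langle\nabla F_i(x),x-u\rangle-K(abY+pr+p^2).\end{aligned}$$

The last line uses $t_i-u_i=(x-u)+(t_i-\bar x_i)$ and $aY\le p$. Set

$$E=N\big(\|x^+-u\|^2-\|x-u\|^2\big)-2b^3\psi(u)+2a\langle\nabla F(x),x-u\rangle .$$

Substituting the three bounds in (3.5), we obtain

$$E\le-c_0r^2-2b\Delta+K(abY+pr+p^2).$$

Next, Lemma 1 and (3.4) give $\sum_iD_i(\bar x_i)\le\Delta+K\sqrt\Delta\,(r+p)+K(r+p)^2$. Also $\|x-S_ix\|\le2\|x-y_i\|+r$. Therefore

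$$b^3\psi(x)\le b\Delta+K(pr+p^2+br^2),\qquad R(x)\le K(r^2+p^2+\iota b^2).$$

For any $\omega,c\in[0,1]$, it follows that

$$\begin{aligned}E+2(1-\omega)b^3\psi(x)+c\eta R(x)\le{}&-(c_0-Kb-Kc)r^2-2\omega b\Delta\\&+K(abY+pr+p^2+\iota\eta b^2),\end{aligned}$$

with $K$ independent of $\omega$ and $c$. Choose $c>0$ small and $n$ large, so that $c_0-Kb-Kc\ge c_0/2$. Apply Young's inequality to $pr$ and use $p^2\le2b^2\Delta+2abY^2$. The right-hand side is then at most

$$-2\omega b\Delta+K_1(b^2\Delta+abY^2+\iota\eta b^2),$$

with $K_1$ independent of $\omega$. For large $n$ we may take $\omega=K_1b$, and then the terms in $\Delta$ have a nonpositive sum. Finally, $Y^2\le2+2\|x-u\|^2$ and

$$-2\langle\nabla F(x),x-u\rangle\le2\big(F(u)-F(x)\big)-\rho\|x-u\|^2 .$$

This proves (3.3) as soon as $2K_1b\le\rho/2$. □

All our examples come from one family of functions of $x=(\xi,\zeta)\in\mathbb R^2$. Call $\phi\in C^2(\mathbb R)$ a *profile* if $|\phi|\le\frac12$ and $|\phi'|,|\phi''|\le1$. Say that $\phi$ *ends at* $p$ if $\phi=p$ on some half-line $(-\infty,s]$. Let $Z_0=[-1,1]\times\{0\}$.

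**Lemma 7.** *There is a constant $K$ such that to every profile $\phi$ one can assign a convex function $W_\phi:\mathbb R^2\to[0,\infty)$ with the following properties.*

(i) *$W_\phi$ is even in $\zeta$, has a $K$-Lipschitz gradient, and vanishes exactly on $Z_0$. In particular, $|\partial_\zeta W_\phi|\le K|\zeta|$. On the unit disc,*
$$W_\phi(\xi,\zeta)=\zeta^2\big(50+(\xi-\phi(\log|\zeta|))^2\big). \tag{3.6}$$

(ii) *If $\phi$ ends at $p$, then on a neighbourhood of $Z_0$ we have $\partial_\xi W_\phi=\omega(\xi,\zeta)(\xi-p)$, where $2\zeta^2\le\omega\le K$.*

(iii) *If two profiles agree on $[s,\infty)$, where $s\le0$, then the corresponding functions, and their gradients, differ by at most $Ke^s$ everywhere.*

*Proof.* Let $U$ be the right-hand side of (3.6), with $U=0$ for $\zeta=0$. Put $k(\xi,s)=50+(\xi-\phi(s))^2$. For $\zeta\neq0$ and $s=\log|\zeta|$,

$$U_\xi=2\zeta^2(\xi-\phi),\qquad U_\zeta=\zeta(2k+k_s),$$

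$$U_{\xi\xi}=2\zeta^2,\qquad U_{\xi\zeta}=\zeta\big(4(\xi-\phi)-2\phi'\big),\qquad U_{\zeta\zeta}=2k+3k_s+k_{ss}.$$

Thus $\nabla U$ is Lipschitz on bounded sets, uniformly in $\phi$. For $|\xi|\le2$ we have $|U_{\xi\zeta}|\le12|\zeta|$ and $U_{\zeta\zeta}\ge80$, so the Hessian is positive semidefinite there.

Fix a smooth radial function $\chi:\mathbb R^2\to[0,1]$ that equals $1$ for $\|x\|\le2$ and $0$ for $\|x\|\ge3$. Define

$$W_\phi=\chi U+A(\|x\|-1)_+^2 .$$

The Hessian of $(\|x\|-1)_+^2$ is at least the identity for $\|x\|\ge2$. For a large $A$ independent of $\phi$, the function $W_\phi$ therefore has a Lipschitz gradient and an almost everywhere positive semidefinite Hessian. Hence it is convex, and (i) follows.

For (ii), take $\|x\|<2$ and $|\zeta|<\frac12$ so small that $\phi(\log|\zeta|)=p$. Then
$$\partial_\xi W_\phi=2\zeta^2(\xi-p)+2A(\|x\|-1)_+\,\xi/\|x\| .$$
The second term is nonzero only if $\xi^2>\frac34$, and there $\xi/(\xi-p)$ is positive and bounded.

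For (iii), the two functions agree where $|\zeta|\ge e^s$, and $|\chi U|+\|\nabla(\chi U)\|\le K|\zeta|$. □

When $N<m$, fix nonzero numbers $\gamma_i$ with $\sum_i\gamma_i=0$, and consider the data

$$S_i=\mathrm{Id},\qquad F_i(x)=\frac{\|x\|^2}{2m},\qquad G_i(x)=W_\phi(x)+\gamma_i\zeta. \tag{3.7}$$

They satisfy Assumption 1, with $Z=Z_0$ and $x^\dagger=0$. Write $x_n=(\xi_n,\zeta_n)$, and let $(\xi_{n,i},\zeta_{n,i})$ be the input of user $i$ in round $n$. Since $N<m$, some user $i$ has a successor $j$, and

$$\zeta_{n,j}=(1-a_n/m)\zeta_{n,i}-b_n\partial_\zeta W_\phi(\xi_{n,i},\zeta_{n,i})-b_n\gamma_i .$$

By Lemma 7(i), for every layout and every position of $x_n$,

$$\max_i|\zeta_{n,i}|\ge cb_n. \tag{3.8}$$

We can now say exactly when $F$ breaks the tie.

**Theorem 1.** *Let Assumption 2 hold, and let $\sum a_n=\infty$.*

(a) *Suppose that $N=m$ or $[b_n^3:a_n]=0$. Then $x_n\to x^\dagger$ for all data satisfying Assumption 1, all starting points and all sequences of layouts.*

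(b) *Suppose that $N<m$ and $[b_n^3:a_n]>0$. For the data (3.7) with $\phi\equiv\frac12$, no starting point and no sequence of layouts gives $x_n\to x^\dagger$.*

*Proof.* (a) Let $\varepsilon>0$. Choose $u\in Z\cap\operatorname{int}C$ with $\|u-x^\dagger\|\le\varepsilon$ and $F(u)\le F(x^\dagger)+\varepsilon$. Let $c$ be the constant of Lemma 6 for $B=\{u\}$. We claim that for large $n$, all $x$ and all $\pi$,

$$2a_nF(x)+b_n^3\psi^\pi_{b_n}(x)+c\frac{a_n}{b_n}R(x)\ge2a_n\big(F(x^\dagger)-\varepsilon\big). \tag{3.9}$$

Otherwise, along a subsequence, $a_n>0$ and some points $v_n$ violate (3.9) for some layouts. Then $F(v_n)<F(x^\dagger)-\varepsilon$, so $(v_n)$ is bounded. Since $F$ is bounded below, we also have $b_n^2\psi^\pi_{b_n}(v_n)\le Ka_n/b_n$ and $R(v_n)\le Kb_n$. By (3.1), $h(v_n)\to0$. By (3.2), a weak cluster point $v$ lies in $X$. But $F(v)\le F(x^\dagger)-\varepsilon$, which is impossible.

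Apply (3.3) with $\eta=a_n/b_n$, and use (3.1) and (3.9). For large $n$,

$$\|x_{n+1}-u\|^2\le\Big(1-\frac{\rho a_n}{2N}\Big)\|x_n-u\|^2+4\varepsilon a_n+Ka_nb_n+2\iota K_0b_n^3 .$$

Lemma 5 gives $\limsup\|x_n-u\|^2\le8\varepsilon/(1-e^{-\rho/(2N)})$. Since $\varepsilon$ is arbitrary, $x_n\to x^\dagger$.

(b) Suppose that $x_n\to0$. Then all the inputs in round $n$ tend to $0$. By Lemma 7(ii), for large $n$ user $i$ increases the first coordinate by at least $\frac12b_n\zeta_{n,i}^2-a_n|\xi_{n,i}|$. The difference $\xi_{n+1}-\xi_n$ is $1/N$ times the sum of these increments. By (3.8),

$$\xi_{n+1}-\xi_n\ge cb_n^3-o(1)\,a_n .$$

Summing from $n$ to $\ell(n)-1$ gives $[b_n^3:a_n]=0$, a contradiction. □

**Remark 1.** Let $a_n\asymp n^{-p}$ and $b_n\asymp n^{-q}$ with $0<q<p\le1$. The rule $b_n^2=o(a_n)$ requires $p<2q$. Under Assumption 1 and for $N<m$, the exact range is $p<3q$. The results of [1, 9] allow nonsmooth functions or monotone operators, which we do not treat.

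**Remark 2.** Theorem 1 of [12] asserts convergence to the minimizer of $F+G$. It needs an additional hypothesis that balances the two steps. Indeed, take $\mathcal H=\mathbb R$, $S_i=\mathrm{Id}$, $F_i=\frac12(x-1)^2$, $G_i=\frac12x^2$, $\lambda_n=\frac12$, $\mu=\nu=1$, $\alpha_n=(n+2)^{-0.4}$ and $\beta_n=(n+2)^{-0.3}$. The hypotheses of [12] hold, but Theorem 1(a) above gives $x_n\to0$, while $F+G$ is minimized at $\frac12$. We do not use the convergence results of [12].

We next determine what is selected when $b_n^3$ is not negligible.

**Assumption 3.** The space is $\mathcal H=\mathbb R^d$. The layouts $\pi_n$ are independent and identically distributed; a fixed layout is allowed. At each $z\in\operatorname{ri}Z$:

(i) the limit $q_i(z,v)=\lim_{t\downarrow0}t^{-2}D_i(z+tv)$ exists for all $i$ and $v$;

(ii) there is $\kappa_z>0$ such that $G(x)-\min G\ge\kappa_z\operatorname{dist}(x,Z)^2$ for $x$ near $z$.

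If the $G_i$ are of class $C^2$ near $z$, then (i) holds with $q_i(z,v)=\frac12\langle\nabla^2G_i(z)v,v\rangle$. In that case (ii) holds if the kernel of $\nabla^2G(z)$ is the span of $Z-Z$. Nothing is required at the relative boundary of $Z$.

Let $\bar\psi_b=\mathbb E\,\psi_b^\pi$. For $z\in\operatorname{ri}Z$ and $w\in\mathbb R^d$, define

$$Q(z,w)=\lim_{b\downarrow0}\bar\psi_b(z+bw)=\mathbb E\sum_iq_i(z,w-\sigma_i^\pi),\qquad\Psi(z)=\inf_wQ(z,w). \tag{3.10}$$

By Lemma 4(i), $Q$ is jointly convex and the limit is uniform on compact subsets of $\operatorname{ri}Z\times\mathbb R^d$. Hence $\Psi$ is convex, and $0\le\Psi\le\iota K_0$ by (3.1). We extend $\Psi$ to $Z$ by taking its lower semicontinuous hull. For a fixed layout and twice differentiable data, (3.10) is (1.3).

**Lemma 8.** *Let Assumptions 1 and 3 hold. If $t_k>0$, $t_k\to0$ and $v_k\to z\in Z$, then $\liminf\bar\psi_{t_k}(v_k)\ge\Psi(z)$.*

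*Proof.* We may assume that $\bar\psi_{t_k}(v_k)$ has a finite limit $l$.

Suppose first that $z\in\operatorname{ri}Z$. Write $v_k=z_k+t_kw_k$ with $z_k=P_Zv_k\to z$. By (3.1) and Assumption 3(ii), $(w_k)$ is bounded. If $w$ is a cluster point of $(w_k)$, the locally uniform convergence in (3.10) gives $l=Q(z,w)\ge\Psi(z)$.

For general $z$, fix $z_0\in\operatorname{ri}Z$ and $t\in(0,1)$, and apply the first case to $(1-t)v_k+tz_0$. Convexity and (3.1) give $(1-t)l+tK_0\ge\Psi((1-t)z+tz_0)$. Now let $t\downarrow0$. □

**Theorem 2.** *Let Assumptions 1–3 hold, and put $\tau_n=a_n+b_n^3$. Suppose that*

$$\sum\tau_n=\infty,\qquad\frac{b_n^3}{\tau_n}\to\vartheta\in[0,1],\qquad\big[\,|b_{n+1}-b_n|:\tau_n\big]=0. \tag{3.11}$$

*If $\vartheta=1$, suppose also that $X$ is bounded. Let $M$ be the set of minimizers over $X$ of*
$$J=(1-\vartheta)F+\vartheta\Psi .$$
*Then $\mathbb E\operatorname{dist}(x_n,M)^2\to0$ for every starting point. In particular, if $\vartheta<1$ and the layout is fixed, then $(x_n)$ converges to the unique minimizer of $J$ over $X$.*

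*Proof.* The function $J$ is convex and lower semicontinuous. Either it is strongly convex or $X$ is compact. Hence $M$ is nonempty, compact and convex. Write $J^*=\min_XJ$, and fix $z_0\in\operatorname{ri}Z\cap\operatorname{int}C$. We use (3.3) with $\eta=\tau_n/b_n$, which tends to $0$.

*Step 1. The iterates stay in a deterministic compact set $\Omega$.* Taking $u=z_0$, we have for large $n$ and every layout

$$\begin{aligned}&N\big(\|x_{n+1}-z_0\|^2-\|x_n-z_0\|^2\big)\\&\qquad\le K\tau_n-\tfrac\rho2a_n\|x_n-z_0\|^2-b_n^3\psi^{\pi_n}_{b_n}(x_n)-c\frac{\tau_n}{b_n}R(x_n).\end{aligned} \tag{3.12}$$

We claim that there is a radius $r$ such that, for large $n$, the right-hand side is negative whenever $\|x_n-z_0\|\ge r$. If $\vartheta<1$, this follows from $a_n/\tau_n\to1-\vartheta$.

If $\vartheta=1$, then (3.1) bounds the right-hand side by $\tau_n(K-c\,h(x_n)/b_n)$. Choose $r$ so that $X$ lies in the open ball of radius $r$ about $z_0$. Given $\|x-z_0\|\ge r$, let $x'=z_0+rv$ with $v=(x-z_0)/\|x-z_0\|$. Then $G(x)\ge G(x')$, and Lemma 2(i) gives

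$$\|x-S_ix\|\ge\langle x-S_ix,v\rangle\ge\langle x'-S_ix',v\rangle\ge\frac{\|x'-S_ix'\|^2}{2r}.$$

The function $h$ has a positive minimum on the sphere of radius $r$. By these inequalities it has a positive lower bound outside the ball, and the claim follows.

Consequently $\|x_{n+1}-z_0\|^2\le\max\{\|x_n-z_0\|^2,r^2+1\}$ from some deterministic index on. Each $x_n$ takes only finitely many values, so $\Omega$ exists.

*Step 2. A lower bound.* Let $K,c$ be the constants of Lemma 6 for $B=\{u:\operatorname{dist}(u,M)\le3\}$, and put

$$J_n=\frac{a_n}{\tau_n}F+\frac{b_n^3}{\tau_n}(1-Kb_n)\bar\psi_{b_n}+\frac c{2b_n}R .$$

Suppose that, along a subsequence, $v_n\to z$ and $J_n(v_n)$ is bounded above. Then $R(v_n)\to0$. Since $b_n/\tau_n\to\infty$, also $b_n^2\bar\psi_{b_n}(v_n)\to0$. By (3.1) and (3.2), $z\in X$, and Lemma 8 gives $\liminf J_n(v_n)\ge J(z)$.

Fix $\delta\in(0,1)$. On the compact set $\{z\in X\cap\Omega:\operatorname{dist}(z,M)\ge\delta\}$ we have $J\ge J^*+2\gamma$ for some $\gamma>0$. The preceding observation and the compactness of $\Omega$ show that, for each $\varepsilon>0$ and all large $n$,

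$$J_n(x)\ge J^*-\varepsilon+\gamma\,\mathbf 1_{\{\operatorname{dist}(x,M)\ge\delta\}}\qquad(x\in\Omega). \tag{3.13}$$

*Step 3. Comparison sets.* Take a finite $\delta$-net of $M$ and move each of its points slightly towards $z_0$. By Lemma 4(ii) and (3.10), we obtain points $z^j\in\operatorname{ri}Z\cap\operatorname{int}C$, each within $\delta$ of the corresponding net point, and vectors $w^j$ such that
$$(1-\vartheta)F(z^j)+\vartheta Q(z^j,w^j)<J^*+\varepsilon .$$

Let $M_n$ be the convex hull of the points $z^j+b_nw^j$. For large $n$, the Hausdorff distance between $M_n$ and $M$ is at most $3\delta$. Also for large $n$, every $u\in M_n$ satisfies

$$u-b_n\sigma_i^\pi\in C\ \text{ for all }i,\pi,\qquad\frac{a_n}{\tau_n}F(u)+\frac{b_n^3}{\tau_n}\bar\psi_{b_n}(u)\le J^*+\varepsilon. \tag{3.14}$$

Indeed, both conditions are convex in $u$, and both eventually hold at the finitely many generating points. The Hausdorff distance between $M_n$ and $M_{n+1}$ is at most $|b_{n+1}-b_n|\max_j\|w^j\|$.

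*Step 4. The recursion.* Let $d_n=\operatorname{dist}(x_n,M_n)$, and apply (3.3) with $u=P_{M_n}x_n$. The layout $\pi_n$ is independent of $x_n$ and $u$. Taking expectations and using (3.13) and (3.14), we get for large $n$

$$N\big(\mathbb Ed_{n+1}^2-\mathbb Ed_n^2\big)\le5\varepsilon\tau_n-2\gamma\tau_n\,\mathbb P\{\operatorname{dist}(x_n,M)\ge\delta\}+K_\varepsilon|b_{n+1}-b_n| .$$

Put $\Lambda=\max_{x\in\Omega}(\operatorname{dist}(x,M)+3)^2$. Then
$$d_n^2\le16\delta^2+\Lambda\,\mathbf 1_{\{\operatorname{dist}(x_n,M)\ge\delta\}} .$$
Hence $e_n=(\mathbb Ed_n^2-16\delta^2)_+$ satisfies

$$e_{n+1}\le\Big(1-\frac{2\gamma}{N\Lambda}\tau_n\Big)e_n+5\varepsilon\tau_n+K_\varepsilon|b_{n+1}-b_n| .$$

The numbers $\gamma$ and $\Lambda$ do not depend on $\varepsilon$. For $\varepsilon$ small enough, Lemma 5 and (3.11) give $\limsup e_n\le\delta^2$. Since $\operatorname{dist}(x_n,M)\le d_n+3\delta$, we conclude that $\limsup\mathbb E\operatorname{dist}(x_n,M)^2\le52\delta^2$. As $\delta$ is arbitrary, the theorem follows. □

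**Remark 3.** The last condition in (3.11) holds if $(b_n)$ is monotone. It also holds under Assumption 2 of [12], which implies $|b_{n+1}-b_n|=o(b_n^3)$.

The function $\Psi$ vanishes for the broadcast method. Being bounded and convex, it is constant whenever $Z$ is an affine subspace. The hidden objective therefore has no effect when the $G_i$ are quadratic.

Without Assumption 3(i), the curvature may favour different minimizers at different scales. The idea of changing the geometry from scale to scale is taken from [6]. Here each scale exerts a force of the full order $b_n^3$, and this gives an exact criterion.

**Theorem 3.** *Let Assumption 2 hold with $a_n=0$ for all $n$.*

(a) *Suppose that $N=m$ or $\sum b_n^3<\infty$. Under Assumption 1, $(x_n)$ converges weakly to a point of $X$, for every starting point and every sequence of layouts.*

(b) *Suppose that $N<m$ and $\sum b_n^3=\infty$. For every $x_0\in\mathbb R^2$ and every sequence of layouts, there is a profile $\phi$ for which the data (3.7) produce a bounded sequence that does not converge.*

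*Proof.* (a) Let $u\in Z\cap\operatorname{int}C$. By (3.1) and (3.3) with $\eta=b_n$, for large $n$,

$$\|x_{n+1}-u\|^2\le\|x_n-u\|^2-cb_nh(x_n)+\iota Kb_n^3 .$$

Thus $\|x_n-u\|$ converges, and by density it converges for every $u\in X$. Moreover $\sum b_nh(x_n)<\infty$, so $\liminf h(x_n)=0$.

Choose $z_0\in Z$ and $\delta>0$ such that $C$ contains the ball of radius $2\delta$ about $z_0$. If $x_{n+1}\ne x_n$, apply (3.3) with $\eta=0$ and
$$u=z_0+\delta\,\frac{x_n-x_{n+1}}{\|x_n-x_{n+1}\|}.$$
Since $b_n^3\psi^{\pi_n}_{b_n}(u)\le Kb_n$, we obtain for all large $n$

$$2\delta\|x_{n+1}-x_n\|\le\|x_n-z_0\|^2-\|x_{n+1}-z_0\|^2+Kb_n. \tag{3.15}$$

Suppose that $h(x_n)\ge2\varepsilon>0$ for infinitely many $n$. For each such $n$, let $l>n$ be the first index with $h(x_l)\le\varepsilon$. Then
$$\varepsilon\sum_{k=n}^{l-1}b_k\le\sum_{k\ge n}b_kh(x_k)\to0 .$$
Summing (3.15) gives $\|x_l-x_n\|\to0$. This is impossible, because $h$ is Lipschitz on bounded sets. Hence $h(x_n)\to0$, and (3.2) and Lemma 3 give weak convergence.

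(b) For any profile, (3.1) and (3.3) with $u=P_Zx_n$ and $\eta=0$ give

$$\operatorname{dist}(x_{n+1},Z)^2\le\operatorname{dist}(x_n,Z)^2-cb_n\big(G(x_n)-\min G\big)+Kb_n^3 .$$

Since $Z$ is compact and $G$ is convex, $G-\min G$ has a positive lower bound outside each neighbourhood of $Z$. For large $n$, the squared distance thus decreases by a fixed multiple of $b_n$ outside such a neighbourhood. It never increases by more than $Kb_n^3$. Since $\sum b_n=\infty$,

$$\operatorname{dist}(x_n,Z)\to0. \tag{3.16}$$

In particular $(x_n)$ is bounded. We now establish two facts.

(A) *If $\phi$ ends at $p$, then $\xi_n\to p$.* By (3.16), all inputs eventually lie in the neighbourhood of Lemma 7(ii). For large $n$, user $i$ then multiplies $\xi-p$ by a factor in $[0,1-2b_n\zeta_{n,i}^2]$. By (3.8), $|\xi_{n+1}-p|\le(1-cb_n^3)|\xi_n-p|$, and $\sum b_n^3=\infty$.

(B) *Given $\phi$, $n$ and $\varepsilon>0$, there is $s$ such that replacing $\phi$ by any profile that agrees with it on $[s,\infty)$ moves $x_n$ by less than $\varepsilon$.* This follows from Lemma 7(i) and (iii), since $x_n$ results from finitely many uniformly Lipschitz steps.

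Put $p_j=(-1)^j/2$, $\phi_1\equiv p_1$ and $n_0=s_0=0$. Suppose that $\phi_j$ ends at $p_j$. By (A), there is $n_j>n_{j-1}$ at which the orbit for $\phi_j$ satisfies $|\xi_{n_j}-p_j|<\frac18$. By (B), choose $s_j\le s_{j-1}-10$ such that $\phi_j=p_j$ on $(-\infty,s_j]$, and such that every profile agreeing with $\phi_j$ on $[s_j,\infty)$ gives $|\xi_{n_j}-p_j|<\frac14$. Let $\phi_{j+1}$ be a profile that agrees with $\phi_j$ on $[s_j,\infty)$ and equals $p_{j+1}$ on $(-\infty,s_j-10]$.

The pointwise limit $\phi$ is a profile, and it agrees with each $\phi_j$ on $[s_j,\infty)$. Its orbit has $\xi_{n_j}>\frac14$ for even $j$ and $\xi_{n_j}<-\frac14$ for odd $j$. □

**Remark 4.** Assumption 1(iii) cannot be omitted from Theorem 1(a). Let $\phi\equiv\frac12$ and $V(\xi,\zeta)=W_\phi(\xi,\min\{\zeta,0\})$. By Lemma 7(i), $V$ is convex with a $K$-Lipschitz gradient. Take $N=m$ and
$$S_i=\mathrm{Id}-\nabla V/K,\qquad G_i=\zeta,\qquad F_i=\tfrac12\|x\|^2 .$$
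Then $C=[-1,1]\times[0,\infty)$, and (1.1) has the solution $0$.

For large $n$, $\zeta_n>0$ implies $\zeta_{n+1}\le\zeta_n-b_n$, and $\zeta_n\le0$ implies $\zeta_{n+1}\le-b_n$. Hence $\zeta_{n+1}\le-b_n$ eventually. If $x_n\to0$, then Lemma 7(ii) gives
$$\xi_{n+2}-\xi_{n+1}\ge cb_n^2-o(1)\,a_{n+1}.$$
When $\sum a_n=\infty$, this forces $[b_n^2:a_n]=0$. Constraints that act against $G$ can therefore disturb the selection already at order $b_n^2$.

## 4. Applications

We first show that the limit can depend on every detail of the network.

**Example 1.** Let $\phi\equiv\frac12$. Take the data (3.7) with $G_i=\kappa_iW_\phi+\gamma_i\zeta$, where $\kappa_i>0$ and $\sum_i\gamma_i=0$. Fix a layout, with any number of lists, and let $b_n=(n+2)^{-1/8}$ and $a_n=b_n^3$. Assumptions 1–3 and (3.11) hold with $\vartheta=\frac12$. Identifying $\sigma_i$ with $\sum_{j\prec i}\gamma_j$, we obtain from (3.6)

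$$\Psi(\xi,0)=V_\pi\Big(50+\big(\xi-\tfrac12\big)^2\Big),\qquad V_\pi=\min_w\sum_i\kappa_i(w-\sigma_i)^2=\frac{\sum_{i<j}\kappa_i\kappa_j(\sigma_i-\sigma_j)^2}{\sum_i\kappa_i}.$$

By Theorem 2, from every starting point,

$$x_n\to\Big(\frac{V_\pi}{1+2V_\pi},\,0\Big).$$

For three users with $\kappa_i=1$ and $(\gamma_0,\gamma_1,\gamma_2)=(-3,1,2)$, the limits are as follows.

| Layout | $V_\pi$ | Limit |
|---|---|---|
| $(0),(1),(2)$ | $0$ | $(0,0)$ |
| $(0),(1,2)$ | $2/3$ | $(2/7,0)$ |
| $(0),(2,1)$ | $8/3$ | $(8/19,0)$ |

**Corollary 1.** *For every $m\ge3$, the parameters in Example 1 can be chosen so that any two distinct layouts in which user $0$ is alone lead to different limits.*

*Proof.* For such layouts $\sigma_0=0$. The numerator of $V_\pi$ is a polynomial in $\kappa_0,\dots,\kappa_{m-1}$ and $\gamma_1,\dots,\gamma_{m-1}$. Its coefficient of $\kappa_0\kappa_i$ is $(\sum_{j\prec i}\gamma_j)^2$. These coefficients determine all the predecessor sets, and hence the layout. Distinct layouts thus give distinct polynomials. Choose the parameters outside the zero sets of their finitely many differences, and put $\gamma_0=-\sum_{j\ge1}\gamma_j$. □

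**Example 2.** Let $N=1<m$, and draw a uniformly random order in each round. Suppose that Assumptions 1 and 3 hold and that the $G_i$ have a common Hessian $H(z)$ at each $z\in\operatorname{ri}Z$. The sum of the first $k$ vectors $g_j$ in a random order has mean zero and second moment
$$\frac{k(m-k)}{m(m-1)}\sum_jg_jg_j^{\mathsf T}.$$
Thus $w=0$ is optimal in (3.10). Summing over $k=0,\dots,m-1$ gives

$$\Psi(z)=\frac{m+1}{12}\sum_j\langle H(z)g_j,g_j\rangle .$$

Suppose also that $X$ is bounded, that Assumption 2 holds with $a_n=0$, and that $(b_n)$ is decreasing with $\sum b_n^3=\infty$. By Theorem 2, random reshuffling approaches, in mean square, the points of $X$ where the total curvature in the directions $g_j$ is least.

Finally, let $A_0,\dots,A_{m-1}$ be nonempty closed convex sets, possibly without a common point. A *least squares solution* is a minimizer of $\sum_i\operatorname{dist}(\cdot,A_i)^2$. The method of under-relaxed cyclic projections is

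$$x_{n+1}=\big((1-b_n)\mathrm{Id}+b_nP_{A_{m-1}}\big)\cdots\big((1-b_n)\mathrm{Id}+b_nP_{A_0}\big)x_n. \tag{4.1}$$

The counterexample in [6] shows that vanishing relaxation need not lead to a limit. The next result determines exactly which relaxation sequences guarantee one.

**Corollary 2.** *Let $b_n\in(0,1]$, $b_n\to0$ and $\sum b_n=\infty$. If $\sum b_n^3<\infty$, then (4.1) converges weakly to a least squares solution whenever one exists. If $\sum b_n^3=\infty$, then for every $x_0\in\mathbb R^3$ there are three closed convex sets in $\mathbb R^3$, having least squares solutions, for which (4.1) is bounded and does not converge.*

*Proof.* Iteration (4.1) is Algorithm 1 with $N=1$, $S_i=\mathrm{Id}$, $a_n=0$ and $G_i=\frac12\operatorname{dist}(\cdot,A_i)^2$. The first assertion is therefore Theorem 3(a).

For the second, write $x=(\xi,v)\in\mathbb R\times\mathbb R^2$. For $i=0,1,2$, let $\mathbf n_i\in\mathbb R^2$ be the unit vector at angle $2\pi i/3$, and let $\mathbf t_i$ be its rotation by a right angle. Given a profile $\phi$, set

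$$A_i=\big\{(\xi,v):\ \langle v,\mathbf n_i\rangle\ge1+W_\phi(\xi,\langle v,\mathbf t_i\rangle)\big\}.$$

We have $\operatorname{dist}(x,A_i)\ge1-\langle v,\mathbf n_i\rangle$, and these three lower bounds add up to $3$. Hence $\sum_i\operatorname{dist}(x,A_i)^2\ge3$, with equality exactly when $v=0$ and $W_\phi(\xi,0)=0$. Thus $Z=[-1,1]\times\{0\}$ and $g_i=(0,-\mathbf n_i)$, and (3.16) holds by the same argument as before. The inductive construction in the proof of Theorem 3(b) uses only facts (A) and (B), so it remains to verify them.

Let $\phi$ end at $p$. By (3.16), the input of user $i$ in round $n$ has planar component
$$v_{n,i}=v_n+b_n\sum_{j<i}\mathbf n_j+o(b_n).$$
Put $\zeta_{n,i}=\langle v_{n,i},\mathbf t_i\rangle$. Since $\sum_i\mathbf t_i=0$ and $\mathbf n_0+\mathbf n_1$ is orthogonal to $\mathbf t_2$,

$$\Big|\sum_i\zeta_{n,i}\Big|=b_n|\langle\mathbf n_0,\mathbf t_1\rangle|+o(b_n)=\frac{\sqrt3}2b_n+o(b_n).$$

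So (3.8) holds for large $n$.

For user $i$, use the coordinates $(\xi,\zeta,\upsilon)=(\xi,\langle v,\mathbf t_i\rangle,\langle v,\mathbf n_i\rangle)$ for the input, and let $(\xi',\zeta',\upsilon')$ be its projection onto $A_i$. Then

$$(\xi-\xi',\,\zeta-\zeta')=k\,\nabla W_\phi(\xi',\zeta'),\qquad k=\upsilon'-\upsilon .$$

By (3.16), $k\to1$ and $(\xi',\zeta')$ approaches $Z_0$ as $n\to\infty$. Lemma 7 gives $|\zeta|\le K|\zeta'|$ and
$$\xi'-p=\frac{\xi-p}{1+k\omega},\qquad 2\zeta'^2\le\omega\le K .$$
The relaxed projection thus multiplies $\xi-p$ by

$$1-b_n\frac{k\omega}{1+k\omega}\in\big[0,\,1-cb_n\zeta_{n,i}^2\big].$$

Together with (3.8) and $\sum b_n^3=\infty$, this proves (A).

By Lemma 7(iii), changing $\phi$ on $(-\infty,s)$, where $s\le0$, moves each $A_i$ by at most $Ke^s$ in the Hausdorff distance $d_H$. Adding the variational inequalities for two projections gives

$$\|P_Ax-P_{A'}x\|^2\le d_H(A,A')\big(\operatorname{dist}(x,A)+\operatorname{dist}(x,A')\big).$$

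Since the steps in (4.1) are nonexpansive, (B) follows. □

## 5. Conclusion

We studied the broadcast incremental algorithm when its two step sizes have different orders and an unconstrained minimizer of $G$ is interior to the constraint set. Passing a vector through a subnetwork can create a drift of order $b_n^3$ along the solution set. Comparing this drift with $a_n$ gives the exact step condition for solving (1.1). Its summability gives the exact condition for convergence without $F$, including for under-relaxed projections. In finite dimensions, under Assumption 3 and the hypotheses of Theorem 2, the drift is described by the convex function (3.10), so the grouping and ordering of the users help determine the limit. Constraints that act against $G$ can create a drift of order $b_n^2$, and we have not identified the limit in that case.
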